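# Active GParareal: An Asymptotically Optimal Parallel-in-Time Solver for Chaotic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many parallel rounds of fine solver evaluations are needed to compute a chaotic trajectory from a prescribed initial condition. Consider $N$ time intervals of fixed length in dimension $d\ge2$, with a common fine solver that differs from the coarse solver by an analytic correction function. We first prove that GParareal and Prob-GParareal, which learn this correction with Gaussian processes (GPs), converge in $O(N^{d/(d+1)})$ iterations, however inaccurate the coarse solver is. We then introduce Active GParareal, which also evaluates the fine solver where the posterior variance is largest. On $N$ processors it needs $O(N^{(d-1)/(d+1)})$ rounds. Finally, for periodic analytic and Gaussian kernels, we prove that no algorithm, deterministic or randomized, can improve on its exponent or its leading constant. The lower bound already holds for small perturbations of Arnold's cat map. All results assume exact arithmetic and count rounds of fine solver evaluations.

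## 1. Introduction

Parallel-in-Time (PinT) methods replace $N$ consecutive runs of an expensive fine solver by $K$ rounds of simultaneous runs. When the fine solver dominates the cost, the speedup is $N/K$. The best known example is Parareal (Lions et al., 2001).

Chaos is a basic obstacle for these methods. Errors grow like $e^{\lambda N}$, so an iteration that gains a fixed number of digits per round needs a number of rounds proportional to $N$. This is visible in the bounds of Gander and Hairer (2008) and is discussed by Vargas et al. (2026). Gonzalez et al. (2025) and Lu et al. (2026) prove that the associated optimization problem is exponentially ill-conditioned. One remedy is to give up the initial condition and compute a pseudo-trajectory or a shadowing trajectory (Machta, 2002; Wang et al., 2013; Vargas et al., 2026). The initial value problem itself is then left unsolved.

GParareal (Pentland et al., 2023) suggests a different remedy. It learns the difference between the fine and coarse solvers from all past evaluations, so data from one interval help on every other interval. Prob-GParareal (Gattiglio et al., 2026) also propagates the posterior variance, and performs well on the Lorenz and Rössler systems. The error bounds of both papers depend on a fill distance. Gattiglio et al. leave its decay over the iterations unproved and assess it numerically. Moreover, $n$ points have fill distance at least of order $n^{-1/d}$ in a fixed ball, and no fixed power of this quantity offsets $e^{\lambda N}$ when $n$ is polynomial in $N$. It has therefore been unclear whether learning changes how the iteration count grows with the time horizon, and how much any method could gain.

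**Contribution.** We answer both questions for analytic correction functions.

- *Sublinear iteration count.* GParareal and Prob-GParareal reach any fixed accuracy in $O(N^{d/(d+1)})$ iterations (Theorem 5). No assumption is made on where their data lie.
- *Faster convergence from the posterior variance.* Evaluating the fine solver also at points of largest variance reduces the count to $O(N^{(d-1)/(d+1)})$ on $N$ processors (Theorems 5 and 6). In dimension three this is $O(\sqrt N)$.
- *Optimality.* For periodic kernels and $d\ge2$, we prove a lower bound for all randomized algorithms that matches the upper bound, constant included (Theorems 7 and 8). For analytic corrections and $P=\lfloor N^a\rfloor$ processors, $1/d<a<d$, the best possible speedup has order $(NP)^{1/(d+1)}$.

To our knowledge, these are the first matching upper and lower bounds for this problem. Kung (1976) limits the speedup of nonlinear rational recurrences in a different model, which counts arithmetic operations.

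Several ingredients have precedents. Interpolating the propagator goes back to Nievergelt (1964); see also Ying and Candès (2006) and Barker (2013). Difference stencils around the iterates appear in Bellen and Zennaro (1989). Selection by largest variance is the $P$-greedy rule of De Marchi et al. (2005). Bounds on products of posterior standard deviations through Kolmogorov widths come from greedy approximation (DeVore et al., 2013; Santin and Haasdonk, 2017; Wenzel et al., 2023). The lower bound reveals the solution block by block, a familiar device in parallel oracle complexity (Nemirovski, 1994). Its difficulty here is that an analytic perturbation cannot be confined to a region that the algorithm has not visited.

Section 2 recalls the existing algorithms, and Section 3 presents Active GParareal and the cost model. Section 4 states the results, which are discussed in Section 5 and proved in the appendices.

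## 2. Background: GParareal and Prob-GParareal

Let $\mathscr F$ and $\mathscr G$ be the fine and coarse solvers over one interval. They are the same on every interval, as for an autonomous system or a system forced with period $\Delta t$. We seek
$$u_{i+1}=\mathscr F(u_i),\qquad i=0,\dots,N-1,$$
with $u_0$ given. The correction function is $f_c=\mathscr F-\mathscr G$. The state space $\Omega$ is either $[-1,1]^d$, or $\mathbb R^d$ with $f_c$ and the kernel $2\pi$-periodic in each coordinate. Let $\Pi$ be the nearest-point projection onto $\Omega$.

Let $\mathcal K$ be a kernel on $\Omega$, with reproducing kernel Hilbert space (RKHS) $\mathcal H$, and write $\Phi(x)=\mathcal K(x,\cdot)$. At iteration $k$, the function $f_c$ is known on a finite set $X_k$, with $X_0=\emptyset$. Put $W_k=\operatorname{span}\Phi(X_k)$. Each coordinate of the GP posterior mean $\mu_k$ is the orthogonal projection onto $W_k$ of the corresponding coordinate of $f_c$. The posterior standard deviation is
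$$\sigma_k(x)=\operatorname{dist}(\Phi(x),W_k)=\sup\{|g(x)|:\ \|g\|_{\mathcal H}\le1,\ g|_{X_k}=0\}.\tag{1}$$
With $\|f_c\|_{\mathcal H}^2=\sum_s\|f_c^{(s)}\|_{\mathcal H}^2$, it follows that
$$\|f_c(x)-\mu_k(x)\|\le\|f_c\|_{\mathcal H}\,\sigma_k(x).\tag{2}$$

Prob-GParareal propagates $S$ samples $U^{(j)}_{i,k}$, all starting from $u_0$. Iteration $0$ applies $\Pi\circ\mathscr G$. Iteration $k\ge1$ adds the sample means $\bar U_{i,k-1}$, $0\le i<N$, to the dataset and computes
$$U^{(j)}_{i+1,k}=\Pi\Big(\mathscr G(U^{(j)}_{i,k})+\mu_k(U^{(j)}_{i,k})+\sigma_k(U^{(j)}_{i,k})\,\xi^{(j)}_{i,k}\Big),\tag{3}$$
where the $\xi^{(j)}_{i,k}$ are independent standard normal vectors. GParareal is the case $S=1$, $\xi=0$.

We use one fixed kernel without a nugget, and we update every interval at every iteration. The projection $\Pi$ is added to keep the iterates in $\Omega$.

## 3. Active GParareal

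### 3.1 Derivation

The following heuristic motivates the method. After $n$ well placed evaluations, an analytic function is known to about $n^{1/d}$ digits. An emulator with the $O(N)$ digits needed for the whole trajectory would require about $N^d$ evaluations, which gives no speedup on $N$ processors.

An emulator that also interpolates the previous iterate does better, because its error then *multiplies* the error of that iterate. Round $k$ gains about $(Pk)^{1/d}$ digits, and these gains add up. Two kinds of evaluations are therefore needed: some that improve the emulator everywhere, and some near the current trajectory.

For the first kind, an *exploration step of size $Q$* selects $Q$ points one after another. Each maximizes over $\Omega$ the posterior variance given all points selected so far. The variance depends only on locations, so the $Q$ evaluations can be made simultaneously. We measure the quality of the dataset by
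$$\delta_k=\sup\{\|g\|_{C^2}:\ \|g\|_{\mathcal H}\le1,\ g|_{X_k}=0\},\tag{4}$$
where $\|g\|_{C^2}$ is the largest of $\sup|g|$, $\sup\|\nabla g\|$ and $\sup\|\nabla^2g\|$ over $\Omega$. This quantity also depends only on locations.

For the second kind, it suffices to revisit an interval when its number of certified digits has doubled.

### 3.2 Algorithm

**Algorithm 1 (Active GParareal).** *Input:* $u_0$, $N$, $Q$, a tolerance $\epsilon_0$, and constants $r_0,B>0$, $\Lambda_+>1$. Write $r_{i,k}=r_k\Lambda_+^i$.

Compute the coarse trajectory $U_{i,0}$, and set $k=0$ and $h_i=1/2$ for all $i$. While $r_{N,k}>\epsilon_0$, increase $k$ by one and perform the following steps.

1. *Refresh.* For each $i<N$ with $r_{i,k-1}<h_i^2$, set $h_i=r_{i,k-1}$. Select $U_{i,k-1}$ and, in each coordinate direction, one point of $\Omega$ at distance $h_i$ from it.
2. *Explore.* Perform an exploration step of size $Q$.
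3. *Evaluate* $f_c$ at the selected points in parallel, and add them to the dataset to form $X_k$.
4. *Update.* Compute $U_{i,k}$ from (3) with $S=1$ and $\xi=0$. Set $r_k=B\delta_kr_{k-1}$.

*Output:* the trajectory $U_{i,k}$ and the error bounds $r_{i,k}$.

### 3.3 Computational complexity

A *$K$-round algorithm on $P$ processors* knows $u_0$ and $\mathscr G$. In each round it evaluates $\mathscr F$ at up to $P$ points. These points, and the final output, are arbitrary measurable functions of $u_0$, the earlier answers and a random seed. All other computation is free. This models the regime in which the fine solver dominates the runtime. An iteration with $n$ evaluations costs $\lceil n/P\rceil$ rounds.

## 4. Theoretical analysis

### 4.1 Notation

The norm $\|\cdot\|$ is Euclidean, and $|\alpha|=\sum_s|\alpha_s|$ for $\alpha\in\mathbb Z^d$. The Kolmogorov widths of $\mathcal T\subset\mathcal H$ are
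$$d_n(\mathcal T)=\inf_{\dim W\le n}\ \sup_{g\in\mathcal T}\operatorname{dist}(g,W).$$
Given $c>0$ and $b\ge0$, define, for real $n\ge1$ and $K\ge1/P$,
$$L(n)=c\,n^{1/d}(\log n)^b,\qquad \mathcal I(P,K)=\frac d{d+1}\,K\,L(PK).$$
For large $K$, $\mathcal I(P,K)$ is asymptotic to $\sum_{k\le K}L(Pk)$. Note that $\mathcal I(P,K)/K$ is nondecreasing in $K$.

### 4.2 Kernels and induced RKHS

**Definition 1.** A *periodic kernel of type $(\rho,b)$*, with $\rho>0$, has the form
$$\mathcal K(x,y)=\sum_{\alpha\in\mathbb Z^d}e^{-2w(\alpha)}e^{\mathrm i\alpha\cdot(x-y)},$$
where $w$ is real and even and $w(\alpha)\sim\rho|\alpha|(\log|\alpha|)^b$ as $|\alpha|\to\infty$. For such a kernel we always take $c=\rho\,(d!)^{1/d}/(2d^b)$.

Its norm is $\|g\|_{\mathcal H}^2=\sum_\alpha e^{2w(\alpha)}|\hat g(\alpha)|^2$. With $w(\alpha)=\rho|\alpha|$, every periodic real-analytic function belongs to $\mathcal H$ once $\rho$ is small enough. The Gaussian kernel in the coordinates $(\cos x_s,\sin x_s)$ has type $(1/2,1)$.

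### 4.3 Preparatory assumptions

**Assumption 2 (Growth of perturbations).** The trajectory $(u_i)$ lies in $\Omega$. For some $C_0\ge1$ and $\lambda>0$, every iterate $(\Pi\circ\mathscr F)^r$ is $C_0e^{\lambda r}$-Lipschitz on $\Omega$.

Thus $\lambda$ is a uniform upper Lyapunov exponent per interval. The Lipschitz condition holds with $C_0=1$ whenever $\mathscr F$ is $e^\lambda$-Lipschitz. We write $\Lambda=e^\lambda$.

**Assumption 3 (Correction function).** $\|f_c\|_{\mathcal H}\le R$ for some $R>0$, which need not be small.

**Assumption 4 (Kernel).** The space $\mathcal H$ embeds continuously in $C_b^r(\Omega)$ for every $r$, and $d_n(\Phi(\Omega))\le e^{-(1-o(1))L(n)}$.

Appendix A verifies Assumption 4 for the kernels of Definition 1 and for the Gaussian kernel on the cube. It also gives kernels on the cube that accommodate every real-analytic correction, such as that of two explicit Runge–Kutta solvers for the Lorenz system.

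### 4.4 Error bounds

Constants may depend on $\varepsilon$, $d$, the kernel, $C_0$, $\lambda$, $R$, $S$ and the tolerance $\epsilon_0\in(0,1]$. They do not depend on $N$, $P$, $Q$ or $K$.

**Theorem 5 (Prob-GParareal on long time horizons).** *Let Assumptions 2–4 hold and let $\varepsilon\in(0,1)$. For GParareal or Prob-GParareal, put*
$$\mathcal E_K=\Big(\mathbb E\max_{i\le N,\,j\le S}\|U^{(j)}_{i,K}-u_i\|^2\Big)^{1/2}.$$
*There are constants $C$ and $Q_0$ such that the following hold for all $N,K\ge1$.*

**(i)** $\mathcal E_K\le\exp\big(CN-(1-\varepsilon)\,\mathcal I(1,K)\big)$.

**(ii)** *If every iteration also contains an exploration step of size $Q\ge Q_0$, then*
$$\mathcal E_K\le C\exp\big((\lambda+\varepsilon)N-(1-\varepsilon)\,\mathcal I(Q,K)\big).$$

The quantity $\mathcal E_K$ dominates the Wasserstein-2 distance between the law of a sample and the Dirac measure at $u_i$. By (i), it falls below $e^{-N}$ after $O\big((N/\log^bN)^{d/(d+1)}\big)$ iterations. By (ii) with $Q=N$, it does so after $O(N^{(d-1)/(d+1)})$ iterations.

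For large $N$, let $K_*=K_*(N,P)$ be the solution of
$$\mathcal I(P,K_*)=\lambda N.\tag{5}$$
This equation balances the accuracy gained by learning against the accuracy lost to the dynamics.

**Theorem 6 (Active GParareal).** *Let Assumptions 2–4 hold and let $\varepsilon\in(0,1)$. For all sufficiently large $N$ and $P$, Algorithm 1 with the inputs given in Appendix B.3 satisfies $\|U_{i,k}-u_i\|\le r_{i,k}$ at every iteration. It reaches accuracy $\epsilon_0$ within*
$$(1+\varepsilon)K_*+1+C\,\frac{N\log N}P$$
*rounds on $P$ processors.*

### 4.5 Lower bound and optimality

A unit vector $v$ is *Diophantine* if there are $c_v,A_v>0$ such that $|\alpha\cdot v|\ge c_v|\alpha|^{-A_v}$ for all nonzero $\alpha\in\mathbb Z^d$. Almost every unit vector has this property.

**Theorem 7 (Lower bound).** *Let $d\ge2$, $\lambda>0$ and $\varepsilon\in(0,1)$, and let the kernel be as in Definition 1. Suppose that $\mathscr G(\tau v)=e^\lambda\tau v$ for all $\tau\in\mathbb R$, where $v$ is Diophantine. Let $N$ be sufficiently large, and let $P\ge1$ and $K\ge0$ satisfy*
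$$(1+\varepsilon)\,\mathcal I\big(P,\,K+1+N/P\big)\le\lambda N.\tag{6}$$
*Then there is a distribution on pairs $(u_0,f_c)$ with $\|f_c\|_{\mathcal H}\le1/N$ for which the following holds. Every $K$-round algorithm on $P$ processors has probability at most $2/5$ of estimating the first coordinate of $u_N$ to within $1$ modulo $2\pi$.*

The correction in the proof is drawn from the GP prior itself, truncated and rescaled, and points along $v$.

Let $K_{\rm opt}(N,P)$ be the least $K$ for which some $K$-round algorithm on $P$ processors solves every problem satisfying Assumptions 2 and 3, with the given $C_0,\lambda,R$. Here, solving means returning all the $u_i$ to accuracy $\epsilon_0$ with probability at least $1/2$. The next theorem is our main result.

**Theorem 8 (Optimal number of rounds).** *Let $d\ge2$ and $\varepsilon\in(0,1)$, and let the kernel be as in Definition 1. For all sufficiently large $N$ and $P$,*
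$$(1-\varepsilon)K_*-1-\frac NP\ \le\ K_{\rm opt}(N,P)\ \le\ (1+\varepsilon)K_*+1+C\,\frac{N\log N}P.$$
*In particular, $K_{\rm opt}\sim K_*$ when $P=\lfloor N^a\rfloor$ with $1/d<a<d$. For analytic corrections ($b=0$), this reads*
$$K_{\rm opt}(N,P)\sim\left(\frac{(d+1)\,\lambda N}{d\,c}\right)^{d/(d+1)}P^{-1/(d+1)}.$$
*For the periodic Gaussian kernel, $K_{\rm opt}(N,N)$ has order $N^{(d-1)/(d+1)}(\log N)^{-d/(d+1)}$.*

**Remark 9 (The cat map).** Theorem 7 applies to $\mathscr G(x)=Ax$ with $A=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Here $e^\lambda=(3+\sqrt5)/2$, and $v$ is the expanding eigenvector, whose slope is a quadratic irrational. The hard fine solvers are Anosov diffeomorphisms of the torus, with Lipschitz constant $e^\lambda+O(1/N)$. Hence Theorems 6 and 7 match for this single coarse solver. On $\mathbb R^2$, the diffeomorphisms $x\mapsto A^t(x+te^{-\lambda}f_c(x))$, $0\le t\le1$, join the identity to $\mathscr F$. Each hard fine solver is therefore the exact period map of a periodically forced ODE.

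## 5. Discussion

Chaos limits the speedup of time parallelization, but for analytic corrections the limit is polynomial. With $N$ processors it has order $N^{2/(d+1)}$. Learning from past iterates already gives a polynomial speedup, and using the posterior variance to choose evaluations makes it optimal. For $P\le N^{1/d}$, Theorem 6 gives a speedup of order at least $P/\log N$.

These are asymptotic statements in an oracle model. Following an unstable trajectory requires a working precision that grows with $N$, sequentially or in parallel. We have not counted the coarse sweeps, the GP algebra or the variance maximization, and we make no claim about wall-clock time. The lower bound is proved for periodic kernels. It does not cover methods that access the vector field directly, or that use the fact that $\mathscr F$ comes from an autonomous flow. Whether the exponent $d/(d+1)$ is sharp for Prob-GParareal without exploration remains open.

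## Appendix A. Additional details on the kernels

Suppose that $\mathcal K(x,y)=\sum_\alpha\phi_\alpha(x)\phi_\alpha(y)$ for an orthonormal basis $(\phi_\alpha)$ of $\mathcal H$. The squared distance from $\Phi(x)$ to the span of $\{\phi_\alpha:|\alpha|\le\ell\}$ is $\sum_{|\alpha|>\ell}\phi_\alpha(x)^2$. This gives the width bound in each case below. The embeddings hold because each kernel has bounded derivatives of all orders.

*Periodic kernels.* The span has dimension $M(\ell)\sim(2\ell)^d/d!$, and the tail is $\exp(-(2+o(1))\rho\ell\log^b\ell)$. This gives the constant in Definition 1. The periodic Gaussian kernel is proportional to $\exp(\vartheta\sum_s\cos(x_s-y_s))$ for some $\vartheta>0$. Its Fourier coefficients are products of Bessel functions, and $\log I_m(\vartheta)=-m\log m+O(m)$ gives type $(1/2,1)$.

*The Gaussian kernel $e^{-\|x-y\|^2/\vartheta}$ on the cube.* Take $\phi_\alpha(x)=((2/\vartheta)^{|\alpha|}/\alpha!)^{1/2}x^\alpha e^{-\|x\|^2/\vartheta}$ for $\alpha\in\mathbb N_0^d$. The dimension is asymptotic to $\ell^d/d!$, and the tail is at most $\sum_{m>\ell}(2d/\vartheta)^m/m!$. Hence $b=1$ and $c=(d!)^{1/d}/(2d)$.

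*Analytic functions on the cube.* Take $\phi_\alpha=e^{-\rho|\alpha|}T_\alpha$, where the $T_\alpha$ are tensor Chebyshev polynomials. Then $b=0$ and $c=\rho(d!)^{1/d}$. A function analytic near the cube has geometrically decaying Chebyshev coefficients, so it belongs to $\mathcal H$ for small $\rho$.

## Appendix B. Proofs of the theoretical results

### B.1 Prior results and volume bounds

We use the Gagliardo–Nirenberg inequality (Nirenberg, 1959): on a cube or on $\mathbb R^d$, for $r>2$,
$$\|g\|_{C^2}\le C_r\|g\|_\infty^{1-2/r}\|g\|_{C^r}^{2/r}.$$
By Assumption 4, for every $\varepsilon\in(0,1)$ there is therefore a constant $C_\varepsilon$ such that
$$\|g\|_{C^2}\le C_\varepsilon\|g\|_\infty^{1-\varepsilon}\qquad\text{whenever }\|g\|_{\mathcal H}\le1.\tag{7}$$

Let $\mathcal S$ consist of $0$ and all secants $(\Phi(x)-\Phi(y))/\|x-y\|$, $x\ne y$. The distance from such a secant to a subspace $W$ is the supremum of $|g(x)-g(y)|/\|x-y\|$ over unit vectors $g\perp W$. Thus (7) gives $d_n(\mathcal S)\le C_\varepsilon\, d_n(\Phi(\Omega))^{1-\varepsilon}$ for every $\varepsilon$, and so $d_n(\mathcal S)\le e^{-(1-o(1))L(n)}$.

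The next lemma is a form of the greedy product bounds cited in Section 1 that retains the leading constant.

**Lemma 10.** *Let $\mathcal T$ be $\Phi(\Omega)$ or $\mathcal S$, and let $\varepsilon\in(0,1)$. There is a constant $C$ such that, for all $n\ge1$ and $g_1,\dots,g_n\in\mathcal T$,*
$$\prod_{l=1}^n\operatorname{dist}\big(g_l,\operatorname{span}(g_1,\dots,g_{l-1})\big)\le Ce^{-(1-\varepsilon)\mathcal I(1,n)}.$$

*Proof.* The left side is the square root of the Gram determinant. It equals the product of the singular values of the map $\mathbb R^n\to\mathcal H$ that sends the $l$th basis vector to $g_l$. Composing this map with projections onto subspaces of dimension at most $l$ shows that its $(l+1)$th singular value is at most $\sqrt n\,d_l(\mathcal T)$. The product is thus at most $n^{n/2}\prod_{l=0}^{n-1}d_l(\mathcal T)$. Finally, $\sum_{l=1}^{n-1}L(l)\sim\mathcal I(1,n)$ and $n\log n=o(\mathcal I(1,n))$. ∎

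**Lemma 11.** *Let $\varepsilon\in(0,1)$ and let $Q$ be sufficiently large. If every iteration contains an exploration step of size $Q$, then, whatever other points are added,*
$$\prod_{k=1}^K\delta_k\le e^{-(1-\varepsilon)\mathcal I(Q,K)}\qquad\text{for all }K\ge1.$$

*Proof.* List the exploration points as $x_1,\dots,x_{QK}$. If $x_l$ is selected in iteration $k$, its standard deviation at that moment is at least $\sup\sigma_k$. It is also at most the distance from $\Phi(x_l)$ to the span of $\Phi(x_1),\dots,\Phi(x_{l-1})$. Since $\mathcal I(1,QK)=Q\,\mathcal I(Q,K)$, Lemma 10 gives
$$\prod_{k=1}^K\sup\sigma_k\le C^{1/Q}e^{-(1-\varepsilon/3)\mathcal I(Q,K)}.$$
By (1) and (7), $\delta_k\le C(\sup\sigma_k)^{1-\varepsilon/3}$. The resulting factor $C^{K+1}$ is absorbed for large $Q$, because $\mathcal I(Q,K)/K\ge L(Q)/2\to\infty$. ∎

### B.2 Proof of Theorem 5

Any sequence $(U_i)$ in $\Omega$ with $U_0=u_0$ satisfies, by telescoping and Assumption 2,
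$$\|U_i-u_i\|\le C_0\sum_{l<i}\Lambda^{i-1-l}\,\|U_{l+1}-\Pi\mathscr F(U_l)\|.$$
For the update (3), each norm on the right is at most $(R+\|\xi\|)\sigma_k(U_l)$, by (2) and because $\Pi$ is nonexpansive. Put
$$\beta_{i,k}=C_0\Big(R+\max_j\|\xi^{(j)}_{i,k}\|\Big),\qquad r_0=\frac{C_0R\,\delta_0}{\Lambda-1},\qquad e_{i,0}=r_0\Lambda^i.$$
For $k\ge1$, define
$$e_{0,k}=0,\qquad e_{i+1,k}=\Lambda e_{i,k}+\beta_{i,k}\max_j\sigma_k(U^{(j)}_{i,k}).\tag{8}$$
Then every sample $U^{(j)}_{i,k}$, and hence their mean, lies within $e_{i,k}$ of $u_i$. Also, $e_{i,k}$ is nondecreasing in $i$. The $\beta_{i,k}$ are independent and have a common $L^2$ norm $\bar\beta$.

In both parts we establish a recursion
$$e_{i+1,k}\le(\Lambda+a\beta_{i,k})\,e_{i,k}+\beta_{i,k}\,\delta_{i,k}\,e_{i,k-1},\tag{9}$$
where $\prod_{k=1}^K\delta_{i_k,k}\le\Delta$ for every choice of indices $i_k$. The factors $\delta_{i,k}\ge0$ are random, but $a$ and $\Delta$ are deterministic.

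Assume (9) for the moment. Unrolling it, with $i_{K+1}=N$, gives
$$e_{N,K}\le r_0\Delta\sum_{0\le i_1<\dots<i_K<N}\Lambda^{i_1}\prod_{k=1}^K\Big(\beta_{i_k,k}\prod_{i_k<i<i_{k+1}}(\Lambda+a\beta_{i,k})\Big).$$
No $\beta_{i,k}$ occurs twice in one term. By Minkowski's inequality and independence, for every $t>0$,
$$\mathcal E_K\le r_0\Delta\binom NK\bar\beta^K(\Lambda+a\bar\beta)^{N-K}\le r_0\,\Delta\,t^{-K}\big(\Lambda+(a+t)\bar\beta\big)^N.\tag{10}$$

**Case (i).** Let $g_{i,k}\in\mathcal S$ be the secant between $\bar U_{i,k}$ and $\bar U_{i,k-1}$, taken to be $0$ if they coincide. Put $\delta_{i,k}=\operatorname{dist}(g_{i,k},W_k)\le\delta_0$. Since $\bar U_{i,k-1}\in X_k$,
$$\sigma_k(\bar U_{i,k})=\delta_{i,k}\|\bar U_{i,k}-\bar U_{i,k-1}\|\le\delta_{i,k}(e_{i,k}+e_{i,k-1}).$$
By (1), $\sigma_k$ is $\delta_0$-Lipschitz, and each sample lies within $2e_{i,k}$ of the mean. This proves (9) with $a=3\delta_0$.

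For $k'<k$, both endpoints of $g_{i,k'}$ belong to $X_k$, so $g_{i,k'}\in W_k$. Lemma 10, applied to $g_{i_1,1},\dots,g_{i_K,K}$, shows that we may take $\Delta=Ce^{-(1-\varepsilon)\mathcal I(1,K)}$. Now use (10) with $t=1$.

**Case (ii).** The function $\sigma_k$ is $\delta_k$-Lipschitz and vanishes at $\bar U_{i,k-1}$. Thus (9) holds with $\delta_{i,k}=\delta_k$ and any $a\ge\delta_1$. Fix $a=t>0$ so that $\Lambda+2t\bar\beta\le e^{\lambda+\varepsilon}$. For large $Q$, Lemma 11 gives $\delta_1\le a$ and allows $\Delta=e^{-(1-\varepsilon/2)\mathcal I(Q,K)}$. Also $t^{-K}\le e^{(\varepsilon/2)\mathcal I(Q,K)}$ for large $Q$. Substituting in (10) finishes the proof. ∎

### B.3 Proof of Theorem 6

Choose $\varepsilon'>0$ with $(1-2\varepsilon')(1+\varepsilon)\lambda>\lambda+\varepsilon'$. Take $r_0$ as above, and set
$$Q=\lfloor(1-\varepsilon')P\rfloor,\qquad\Lambda_+=e^{\lambda+\varepsilon'},\qquad C_d=2\sqrt d+2,\qquad B=\frac{C_dC_0R}{\Lambda_+-\Lambda}.$$
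For large $P$, Lemma 11 gives $B\delta_k\le B\delta_1\le1$. Hence $r_{i,k}$ is nonincreasing in $k$.

**Error bounds.** We prove $e_{i,k}\le r_{i,k}$ by induction on $k$ and then on $i$, where $e_{i,k}$ is given by (8) with $\beta_{i,k}=C_0R$. The cases $k=0$ and $i=0$ are immediate. After Step 1 of iteration $k$ we have $h_i^2\le r_{i,k-1}$. We claim that
$$\sigma_k(U_{i,k})\le C_d\,\delta_kh_i^2.\tag{11}$$

If interval $i$ has never been refreshed, then $h_i=1/2$, and (11) follows from $\sigma_k\le\delta_k$. Otherwise let $x$ be the center of its latest stencil. By induction, $x$ and $U_{i,k}$ both lie within $h_i$ of $u_i$. A function $g$ admissible in (4) vanishes on the stencil, so Rolle's theorem gives $\|\nabla g(x)\|\le\sqrt d\,\delta_kh_i$. Taylor's formula then gives $|g(U_{i,k})|\le(2\sqrt d+2)\delta_kh_i^2$, which proves (11).

Consequently,
$$e_{i+1,k}\le\Lambda r_{i,k}+C_0RC_d\,\delta_kr_{i,k-1}=\Lambda_+r_{i,k}=r_{i+1,k}.$$

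**Number of iterations.** Let $K=\lceil(1+\varepsilon)K_*\rceil$. For large $P$ we have $QK\ge PK_*$, and so $\mathcal I(Q,K)\ge(1+\varepsilon)\lambda N$. Apply Lemma 11 and absorb the factor $B^K$ as before. For large $N$ this gives
$$r_{N,K}\le r_0\exp\big((\lambda+\varepsilon')N-(1-2\varepsilon')\mathcal I(Q,K)\big)\le\epsilon_0.$$
The algorithm therefore stops within $K$ iterations.

**Number of rounds.** Each refresh replaces $h_i$ by less than its square. While the algorithm runs, each new value exceeds $\epsilon_0\Lambda_+^{-N}$. Every interval is thus refreshed $O(\log N)$ times, and there are $O(N\log N)$ stencil points in total. An iteration with $n$ stencil points takes one round if $n\le\varepsilon'P$. Otherwise it takes at most $2+n/P\le1+2n/(\varepsilon'P)$ rounds. Summing over the iterations proves the theorem. ∎

### B.4 Proof of Theorem 7

After each round, we reveal one more block of the exact trajectory. We show that some perturbation of $f_c$ is invisible at every revealed point, but not at a point shortly after the revealed block. This perturbation makes the end of the next block unpredictable, so the next round of queries cannot be aimed at it, and the argument repeats.

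Throughout, $N$ is large, and asymptotic estimates are uniform in $P$, $K$, $k$ and the algorithm. Put $D=\lceil(\log N)^2\rceil$, so that $\Lambda^D$ exceeds every fixed power of $N$. A *polynomial* is a real trigonometric polynomial on $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$. Its degree is the largest $|\alpha|$ among its frequencies, and $\langle\psi\rangle$ denotes its mean. The space $\mathcal P_\ell$ of polynomials of degree at most $\ell$ has dimension $M(\ell)$.

#### Step 1: The hard distribution

For $0\le k\le K$, set
$$n_k=Pk+N,\qquad m_k=\Big\lceil\frac{(1+\varepsilon/2)L(n_k)}\lambda\Big\rceil,\qquad j_0=0,\qquad j_{k+1}=j_k+m_k.$$
Comparison with an integral gives $\sum_{k=0}^KL(n_k)\le\mathcal I(P,K+1+N/P)$. Hence (6) implies $j_{K+1}\le N$, $K<N$ and $n_K\le N^{O(1)}$.

Let $\nu=\varepsilon/10$, and let $\ell_k$ be the least integer with $M(\ell_k)\ge(1+\nu)n_k$. Then
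$$\rho\,\ell_k\log^b\ell_k\sim(1+\nu)^{1/d}L(n_k).\tag{12}$$
The numbers $m_k$ and $\ell_k$ lie between two fixed positive powers of $N$, and $m_k=O(\ell_k\log^bN)$.

Let $V=\mathcal P_{2\ell_K}$, equipped with the inner product of $\mathcal H$, and let $\eta=e^{-D^5}$. Let $f$ be $\eta$ times a standard Gaussian vector in $V$. Independently, let $\tau_0$ be uniform on $[0,\Lambda^D]$. Take
$$f_c=f\,v,\qquad u_0=\tau_0v.$$
With $T=N\dim V$, the event $E_0=\{\|f\|_{\mathcal H}\le\eta T\}$ has probability at least $1-N^{-2}$, by Markov's inequality. Moreover $\eta T\le1/N$. We condition on $E_0$ only at the end of the proof.

The trajectory stays on a line: $u_i=\tau_iv$, where $\tau_{i+1}=\Lambda\tau_i+f(u_i)$. Define
$$\theta=\Lambda^{-N}\tau_N,\qquad y_i=\Lambda^i\theta v,\qquad z_{k,r}=\Lambda^ru_{j_k}\quad(0\le r\le D^4).$$
Note that $j_k+D^4<j_{k+1}\le N$.

Suppose that $\|f\|_{\mathcal H}\le2\eta T$. Then $f$ and $\nabla f$ are uniformly $O(\eta T)$. Summing the recursion gives $|\tau_i-\Lambda^i\theta|\le\|f\|_\infty/(\Lambda-1)$. With $\zeta=e^{-D^5/2}$, it follows that
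$$\|u_i-y_i\|\le\zeta,\qquad\|z_{k,r}-y_{j_k+r}\|\le\zeta,\qquad\|z_{k,r}-u_{j_k+r}\|\le\zeta.\tag{13}$$
A product of at most $N$ factors $1+\Lambda^{-1}v\cdot\nabla f(u_i)$ equals $1+o(1)$. Differentiating the recursion, with respect to $\tau_0$ and with respect to $f$ in a direction $g$, therefore gives
$$\frac{\partial\theta}{\partial\tau_0}=1+o(1),\qquad\partial_g\theta=\sum_{i<N}(1+o(1))\,\Lambda^{-i-1}g(u_i).\tag{14}$$

#### Step 2: Averaging along the trajectory

The following lemma is a version of the classical argument for Riesz products (Zygmund, 1959).

**Lemma 12.** *Fix $A>0$. Let $\psi_1,\dots,\psi_D$ be nonnegative polynomials of degree at most $N^A$. Let $i_1<\dots<i_D$ have gaps at least $D$, and let $J$ be an interval with $\Lambda^{i_1}|J|\ge\Lambda^D$. For large $N$,*
$$\frac1{|J|}\int_J\prod_{l=1}^D\psi_l(\Lambda^{i_l}\theta v)\,d\theta\le3\prod_{l=1}^D\langle\psi_l\rangle.$$

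*Proof.* As a function of $\theta$, the product is a sum of exponentials with frequencies $\sum_l\Lambda^{i_l}\alpha_l\cdot v$. Suppose that some $\alpha_l$ is nonzero, and take the largest such $l$. The frequency then has modulus at least
$$\Lambda^{i_l}\Big(c_vN^{-AA_v}-N^A\sum_{r\ge1}\Lambda^{-rD}\Big)>\frac4{|J|}.$$
Let $\theta_J$ be the midpoint of $J$, and put $x=2(\theta-\theta_J)/|J|$. The function $(\sin x/(x\sin1))^2$ majorizes the indicator of $J$. Its integral in $\theta$ is less than $3|J|$, and its Fourier transform vanishes outside $[-4/|J|,4/|J|]$. Integrating the product against it leaves only the term in which every $\alpha_l$ is zero. ∎

#### Step 3: Interpolation on a block

Put $j_{-1}=0$. The *window* $Y_k$ is the indexed family consisting of the $u_i$ with $j_{k-1}\le i<j_k$ and the $z_{k,r}$ with $0\le r\le D^4$. We give $z_{k,r}$ the index $j_k+r$. The window has at most $2m_k$ members.

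**Lemma 13.** *The following event $E_1$ has probability $1-o(1)$. For every $k\le K$ and every member $z$ of $Y_k$, there is a polynomial $q$ that equals $1$ at $z$, vanishes at the other members, and satisfies*
$$\deg q\le Cm_k^{3/4}D^3=o(\ell_k),\qquad\|q\|_\infty\le e^{D^3/2}.$$

*Proof.* Distances in this proof are maximum-norm distances on $\mathbb T^d$. For each $k$, partition $\mathbb T^d$ into cubes of side $h=2\pi/\Gamma$, where $\Gamma=2\lceil m_k^{3/4}\rceil$. We first show that, with probability $1-o(1)$, the following hold for every $k$:

- (a) members of $Y_k$ with distinct indices are at least $N^{-3}$ apart;
- (b) no cube contains more than $D^2$ members of $Y_k$.

Fix $f$ satisfying $E_0$. By (14), $\theta$ has density at most $4/|J|$ and is supported in an interval $J$ of length $2\Lambda^D$.

For $i\ne i'$, the first coordinate of $y_i-y_{i'}$ is $(\Lambda^i-\Lambda^{i'})v_1\theta$, with $v_1\ne0$. It runs through at least one full period as $\theta$ ranges over $J$. It is therefore within $2N^{-3}$ of $2\pi\mathbb Z$ with probability $O(N^{-3})$. A union bound over pairs and (13) prove (a).

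The Fejér kernel $\sin^2(nx/2)/(n\sin^2(x/2))$ has mean one and is at least $4n/\pi^2$ for $|x|\le\pi/n$. Take a scaled product of these kernels with $n=\Gamma/2$, centered on a given cube. This is a polynomial $\psi\ge0$ with mean $(\pi^2/(2\Gamma))^d$, and $\psi\ge1$ within distance $\zeta$ of the cube.

If the cube contains more than $D^2$ members, then $D$ of them have indices congruent modulo $D$. By (13) and Lemma 12, any given such $D$ members all lie in the cube with probability at most $12\langle\psi\rangle^D$. Since $d\ge2$, condition (b) fails for a given $k$ with probability at most
$$12\,\Gamma^d(2m_k)^D\Big(\frac{\pi^2}{2\Gamma}\Big)^{dD}\le N^{O(1)}\big(Cm_k^{-1/2}\big)^D.$$
The sum over $k$ is $o(1)$.

Now assume (a) and (b). Color the cubes by the parities of their coordinates. By (b), the members other than $z$ split into at most $2^dD^2$ classes, each of which is $h$-separated. For each class we construct a polynomial that vanishes on the class and equals $1$ at $z$.

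At most one point $y$ of the class is at distance less than $h/2$ from $z$. If there is one, we remove it with the factor $\chi(x)/\chi(z)$, where $\chi(x)=\sum_s(1-\cos(x_s-y_s))$. This factor has degree one, and by (a) it is bounded by $d\pi^2N^6$.

The remaining points, together with $z$, are $h/2$-separated. The polynomial
$$\Psi(x)=\prod_{s=1}^d\left(\frac{\sin((2\Gamma+1)x_s/2)}{(2\Gamma+1)\sin(x_s/2)}\right)^D$$
has degree $d\Gamma D$, and $|\Psi|\le\Psi(0)=1$. At distance at least $h/2$ from $0$ we have $|\Psi|\le2^{-D}$. The symmetric matrix $(\Psi(y-y'))$ on these points has unit diagonal and off-diagonal absolute row sums at most $2m_k2^{-D}\le1/2$. Hence a combination of translates of $\Psi$, with coefficients of $\ell^1$ norm at most $2$, equals $1$ at $z$ and $0$ at the remaining points.

Let $q$ be the product of all these factors over all classes. Its degree is $O(\Gamma D^3)$, and $\|q\|_\infty\le(2d\pi^2N^6)^{2^dD^2}\le e^{D^3/2}$. ∎

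#### Step 4: Hidden directions

Fix an algorithm. Evaluating $\mathscr F$ at a point is equivalent to evaluating $f$ there. From now on, $X_k$ consists of the queries of rounds $1,\dots,k$ and the trajectory points $u_i$ with $i<j_k$. Let $\mathcal A_k$ be the $\sigma$-algebra generated by the seed, $\tau_0$, and these points with their $f$-values.

The point $u_{j_k}$, the $z_{k,r}$ and the queries of round $k+1$ are $\mathcal A_k$-measurable. The points of $X_k$ can be revealed one at a time, each determined by what was revealed before. Successive Gaussian conditioning then gives the following standard fact (see Traub et al., 1988). Given $\mathcal A_k$, the function $f$ is its minimum-norm interpolant in $V$ plus $\eta$ times a standard Gaussian vector in $\{g\in V:g|_{X_k}=0\}$.

Let $B_k\in\mathcal A_k$ be the event that there exist $g\in V$ and $r_*\in\{0,\dots,D^2\}$ with
$$g|_{X_k}=0,\qquad g(z_{k,r})=\mathbf 1\{r=r_*\}\quad(0\le r\le D^4),\tag{15}$$
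$$\|g\|_\infty,\ \|\nabla g\|_\infty\le e^{D^3},\qquad\|g\|_{\mathcal H}\le e^{(1+\varepsilon/4)L(n_k)}.\tag{16}$$

**Lemma 14.** *Condition on $\mathcal A_k$, assume $B_k$, and fix $g$ and $r_*$ as above. Write $f=f_0+t\eta g/\|g\|_{\mathcal H}$ with $f_0\perp g$. Then $t$ is standard normal and independent of $f_0$. If $\|f_0\|_{\mathcal H}\le\eta T$, then, uniformly for $|t|\le T$,*
$$\frac{d\theta}{dt}=(1+o(1))\,a,\qquad a=\frac{\eta\,\Lambda^{-j_k-r_*-1}}{\|g\|_{\mathcal H}}.$$
*Moreover, $\Lambda^{j_{k+1}}a\ge\Lambda^D$.*

*Proof.* The first claim follows from the conditional law of $f$. Since $g$ vanishes at the $u_i$ with $i<j_k$, changing $t$ moves neither $u_0,\dots,u_{j_k}$ nor the $z_{k,r}$. Estimates (13) and (14) hold for all $|t|\le T$. We split the sum in (14) into three ranges.

- The terms with $i<j_k$ vanish.
- For $0\le r\le D^4$, we have $g(u_{j_k+r})=\mathbf 1\{r=r_*\}+O(e^{D^3}\zeta)$.
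- The later terms sum to $O(\Lambda^{-j_k-D^4}e^{D^3})$.

Relative to the main term $\Lambda^{-j_k-r_*-1}$, the errors are $O\big(\Lambda^{D^2}e^{D^3}(\zeta+\Lambda^{-D^4})\big)=o(1)$. Finally, by (16) and the choice of $m_k$,
$$\log(\Lambda^{j_{k+1}}a)\ge\tfrac\varepsilon4L(n_k)-D^5-\lambda(D^2+1)\ge\lambda D.\qquad∎$$

Note that $E_0$ implies both $\|f_0\|_{\mathcal H}\le\eta T$ and $|t|\le T$.

**Lemma 15.** *With probability $1-o(1)$, all the events $B_0,\dots,B_K$ hold.*

*Proof.* Consider any polynomial $g$ of degree at most $(1+o(1))\ell_k$ with $\|g\|_\infty\le Ce^{D^3/2}$. It belongs to $V$ and satisfies (16). Indeed, Bernstein's inequality bounds its gradient, and Parseval's identity gives
$$\|g\|_{\mathcal H}\le\|g\|_\infty\max_{|\alpha|\le\deg g}e^{w(\alpha)},$$
to which (12) applies. Since $X_0=\emptyset$, it follows that $E_1$ implies $B_0$.

Let $k<K$. Let $X^+$ be $X_k$ together with the queries of round $k+1$. This set is $\mathcal A_k$-measurable and has at most $n_{k+1}$ points. Put $M=M(\ell_{k+1})$. Let $(p_l)$ be a basis of $\{p\in\mathcal P_{\ell_{k+1}}:p|_{X^+}=0\}$ that is orthonormal for the normalized Lebesgue measure, and set
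$$\kappa(x)=\frac1M\sum_lp_l(x)^2.$$
For an orthonormal basis of the whole space $\mathcal P_{\ell_{k+1}}$, the sum of squares is identically $M$. Therefore
$$0\le\kappa\le1,\qquad\langle1-\kappa\rangle\le\frac{n_{k+1}}M\le1-\frac\nu2.$$

Let $Z_k$ be the event that $\kappa(y_{j_{k+1}+lD})<\nu/4$ for all $l=1,\dots,D$. On $Z_k$,
$$\prod_{l=1}^D(1-\kappa)(y_{j_{k+1}+lD})\ge(1-\nu/4)^D.$$
Condition on $\mathcal A_k$ and $f_0$ as in Lemma 14. On $\{|t|\le T\}$, the law of $\theta$ has density at most $1/a$ and is supported in an interval of length $4aT$. Lemma 12 and Markov's inequality give
$$\mathbb P(B_k\cap E_0\cap Z_k)\le12\,T\left(\frac{1-\nu/2}{1-\nu/4}\right)^D=o(1/N).\tag{17}$$

Suppose that $E_0$ and $E_1$ hold and $Z_k$ fails. By Bernstein's inequality, $\kappa$ is $N^{O(1)}$-Lipschitz. By (13), some $z=z_{k+1,r_*}$ with $r_*\le D^2$ then satisfies $\kappa(z)\ge\nu/8$. The polynomial
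$$p(x)=\frac{\sum_lp_l(z)p_l(x)}{M\kappa(z)}$$
vanishes on $X^+$ and equals $1$ at $z$. By the Cauchy–Schwarz inequality, $|p|\le\sqrt{8/\nu}$.

Take $q$ from Lemma 13 for this member $z$ of $Y_{k+1}$, and put $g=pq$. The set $X_{k+1}$ consists of $X^+$, where $p$ vanishes, and the $u_i$ with $j_k\le i<j_{k+1}$, where $q$ vanishes. Thus (15) holds at stage $k+1$. The first paragraph gives (16), so $B_{k+1}$ holds.

On $E_0\cap E_1$, a first failure at stage $k+1$ therefore implies $B_k\cap Z_k$. Summing (17) over $k<K<N$ completes the proof. ∎

#### Step 5: Conclusion

The output of the algorithm is $\mathcal A_K$-measurable. Condition on $\mathcal A_K$ and $f_0$ as in Lemma 14, with $k=K$. The first coordinate of $u_N$ is $\Lambda^N\theta v_1$. On $[-T,T]$, its derivative in $t$ is $(1+o(1))\Lambda^Nav_1$, and $\Lambda^Na\ge\Lambda^D\to\infty$.

Partition $[-T,T]$ into intervals of length $1/10$. On each of them, the fraction of values of $t$ for which this coordinate lies in a prescribed arc of length $2$, modulo $2\pi$, is at most $1/\pi+o(1)$. The upper Riemann sum of the normal density for this partition is less than $1.08$. Since $E_0\cap B_K$ has probability $1-o(1)$, the algorithm succeeds with probability at most $1.08/\pi+o(1)$.

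Finally, condition on $E_0$. This changes probabilities by $o(1)$ and ensures $\|f_c\|_{\mathcal H}\le1/N$. As $1.08/\pi<2/5$, the theorem follows. ∎

**Remark 16.** If every query also returns the Jacobian of $\mathscr F$, Theorem 7 holds with $(d+1)P$ in place of $P$ in (6). One requires in addition that $g$ and the $p_l$ have zero gradient at the queries, a property that $pq$ inherits from $p$. Newton-type methods thus obey a lower bound of the same order.

### B.5 Proof of Theorem 8

The upper bound is Theorem 6. For the lower bound, put $\lambda'=(1-\varepsilon/2)\lambda$ and $\mathscr G(x)=e^{\lambda'}x$. If $\|f_c\|_{\mathcal H}\le1/N$ and $N$ is large, then $\mathscr F$ is $e^\lambda$-Lipschitz, and Assumptions 2 and 3 hold.

Suppose that $K+1+N/P\le(1-\varepsilon)K_*$. By (5),
$$(1+\varepsilon/2)\,\mathcal I(P,K+1+N/P)\le(1+\varepsilon/2)(1-\varepsilon)\lambda N\le\lambda'N.$$
Apply Theorem 7 with $\lambda'$ and $\varepsilon/2$. Every $K$-round algorithm succeeds with probability at most $2/5$ on some admissible problem, so $K<K_{\rm opt}$.

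For $P=\lfloor N^a\rfloor$, equation (5) gives $K_*=N^{(d-a)/(d+1)+o(1)}$. This dominates $1+(N\log N)/P$ when $1/d<a<d$. The explicit formulas follow by solving (5). ∎
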